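\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\n}[1]{\lVert #1\rVert}
\newcommand{\scp}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Sharp localization lengths in optimal control]{Sharp localization lengths for perturbations in optimal control of the wave equation}
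\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far a localized perturbation can spread in linear-quadratic control with horizon $T$ when stabilizability and detectability are not assumed. For dissipative first-order systems with all components actuated on $\Omega_c$ and observed on $\Omega_o$, the response is at most of order $T$. It decays exponentially in the metric with density $1$ on $\Omega_c\cap\Omega_o$, $1/T$ on the rest of $\Omega_c\cup\Omega_o$, and $1/T^2$ elsewhere. Our main result is that the one-dimensional wave equation with a Baire-generic H\"older continuous velocity attains both the factor $T$ and this length scale, provided $\Omega_c\setminus\Omega_o$ and $\Omega_o\setminus\Omega_c$ have positive measure in all intervals of a fixed length. For such velocities and disjoint equidistant control and observation intervals, a perturbation of norm one can cause a response of order $T$ at a distance of order $T$. For shrinking intervals the distance reaches the order $T^2$. For thick sets and full actuation, a horizon-independent decay rate, with a prefactor polynomial in $T$, holds for all H\"older velocities exactly when $\Omega_c\cap\Omega_o$ is thick.
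\end{abstract}
\maketitle

\section{Introduction}

Localization helps to make large optimal control problems tractable. If an error in the data changes the optimal solution only near the place where it occurs, then meshes can be refined locally and controllers can work with local information. In the time variable, such estimates are closely tied to the turnpike property and follow from stabilizability and detectability \cite{GSS}.

The spatial theory is younger. It covers optimization and control on graphs \cite{SAZ,SLQ,GS,ZM}, elliptic and parabolic equations \cite{GSW}, and boundary-controlled transport equations \cite{OSW}. G\"ottlich, Oppeneiger, Schaller and Worthmann \cite[Section~3]{GOSW} treat generators that behave like first-order differential operators. Assuming stabilizability and detectability with constants independent of the domain, they show in particular that the optimal response $x$ to an initial perturbation $x^0$ satisfies
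\begin{equation}\label{eq:GOSW}
\max_{0\le t\le T}\n{e^{\mu|\cdot-P|}x(t)}\le M\n{e^{\mu|\cdot-P|}x^0}.
\end{equation}
Here $P$ is a point, and $M,\mu>0$ depend neither on the horizon nor on the domain. For the transport equation they verify these assumptions when the control domain $\Omega_c$ and the observation domain $\Omega_o$ are \emph{thick}, apart from a further condition for short domains. The two sets may be disjoint, and the velocity may depend on space. They obtain the same stabilizability condition for the wave equation with constant velocity \cite[Sections~4--6]{GOSW}.

We ask what remains of \eqref{eq:GOSW} for the wave equation with space-dependent velocity. The answer is given by the following length of an interval $I$:
\begin{equation}\label{eq:dT}
d_T(I):=|I\cap\Omega_c\cap\Omega_o|+\frac{|I\cap(\Omega_c\triangle\Omega_o)|}{T}+\frac{|I\setminus(\Omega_c\cup\Omega_o)|}{T^2}.
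\end{equation}
If both components of the state are actuated, the response across $I$ is at most $16Te^{-d_T(I)/48}$ for every measurable velocity with values in $[1,3]$. This is a case of Theorem~\ref{thm:upper}, which holds in any dimension and needs neither stabilizability nor detectability.

Our main result, Theorem~\ref{thm:lower}, is a lower bound. For a generic H\"older velocity and large $T$, the response across $I$ can be of order $T$ whenever $d_T(I)$ is below a fixed threshold and both $\Omega_c\setminus\Omega_o$ and $\Omega_o\setminus\Omega_c$ occur along $I$ with bounded gaps. One velocity does this for all such horizons and intervals at once. It may be uniformly close to a constant, and any modulus of continuity weaker than Lipschitz is allowed. There are three consequences.
\begin{itemize}
\item Thickness of the two sets does not give a horizon-independent rate in \eqref{eq:GOSW}, even if $M$ may grow subexponentially with $T$. Under full actuation, the exact additional condition for such an estimate is thickness of $\Omega_c\cap\Omega_o$ (Corollary~\ref{cor:thick}).
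\item The optimal control can carry a perturbation over a distance of order $T^2$, although waves travel at most $3T$ (Example~\ref{ex:sparse}).
\item The loss of localization is caused by optimality. With full actuation on a thick set, plain damping localizes exponentially for every velocity (Proposition~\ref{prop:positive}).
\end{itemize}

The closest negative results concern observability. Oscillating coefficients can trap waves, as shown by Avellaneda, Bardos and Rauch \cite{ABR} and, for H\"older densities, by Castro and Zuazua \cite{CZ}. Fanelli and Zuazua \cite{FZ} study the borderline regularity. Trapping explains why the assumptions of \cite{GOSW} can fail. A trapped wave stays in place, however, so it does not show that perturbations spread. We borrow the use of resonant oscillations from these works, in the form of the coupled-wave approximation of optics \cite{KS}. For discrete-time networks, \cite{ZLL} gives an example in which the optimal gain does not decay exponentially. We know of no earlier result that determines how the range of a perturbation grows with the horizon.

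Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:lower} contains the lower bound, with two constructions deferred to the appendices. Examples follow in Section~\ref{sec:examples}.

\subsection{Nomenclature}
We write $|E|$ for Lebesgue measure, $\chi_E$ for the characteristic function of $E$, and $\chi_c,\chi_o$ for those of $\Omega_c,\Omega_o$. The spatial $L^2$-norm is $\n{\cdot}$, and $\n{\cdot}_p$ is the norm of $L^p(0,T;L^2)$. Primes and $\partial$ denote derivatives in the space variable $\omega$. A measurable set $E\subset\R_{\ge0}$ is \emph{thick} if there are $\gamma_0,\gamma_1>0$ with $|E\cap I|\ge\gamma_1|I|-\gamma_0$ for all bounded intervals $I\subset\R_{\ge0}$. If $E$ is not thick, then for all $r,\epsilon>0$ some interval $I$ of length $r$ has $|E\cap I|<\epsilon$. A property is \emph{generic} in a complete metric space if it holds on a countable intersection of open dense sets. Such an intersection is dense by Baire's theorem.

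\section{Problem statement}\label{sec:problem}

Let $\Omega\subset\R^d$ be open and bounded, let $\Omega_c,\Omega_o$ be measurable, and put $X=L^2(\Omega;\C^n)$. For $T\ge1$ we consider
\begin{equation}\tag{OCP}\label{eq:OCP}
\min_{u\in L^2(0,T;X)}\ \J:=\int_0^T\n{Cx(t)}^2+\n{u(t)}^2\,\mathrm{d}t
\qquad\text{s.t.}\qquad \dot x=Ax+Bu,\quad x(0)=x^0.
\end{equation}
Evolution equations are understood in the mild sense.

\begin{assumption}[Dissipative first-order system]\label{ass}\hfill
\begin{itemize}
\item[(i)] $A$ generates a contraction semigroup on $X$.
\item[(ii)] There is $v>0$ such that every Lipschitz function $\psi:\Omega\to\R$ maps $D(A)$ into itself, and $A\psi-\psi A$ is multiplication by a matrix function of pointwise norm at most $v|\nabla\psi|$.
\item[(iii)] $B$ and $C$ are multiplications by measurable matrix functions of norm at most one, with $BB^*=\mathrm{Id}$ on $\Omega_c$ and $C^*C=\mathrm{Id}$ on $\Omega_o$.
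\end{itemize}
\end{assumption}

By strict convexity and coercivity, \eqref{eq:OCP} has a unique solution, which is linear in $x^0$. The optimal state $x$ is therefore also the response to an initial perturbation $x^0$. We define the \emph{gain} from a set $F$ to a set $E$ by
\[
\G_T(F,E):=\sup\{\n{\chi_Ex}_\infty:\ \n{x^0}\le1,\ x^0=0\text{ outside }F\}.
\]

\noindent\textbf{Optimality conditions.} As in \cite{GOSW}, a general perturbation $(\varepsilon_1,\dots,\varepsilon_4)$ of the optimality system leads to
\begin{equation}\label{eq:os}
\begin{aligned}
-\dot\lambda&=A^*\lambda-C^*Cx+\varepsilon_1,&\lambda(T)&=\varepsilon_2,\\
\dot x&=Ax+BB^*\lambda+\varepsilon_3,&x(0)&=\varepsilon_4.
\end{aligned}
\end{equation}
The solution of \eqref{eq:OCP} corresponds to the data $(0,0,0,x^0)$ and $u=B^*\lambda$.

\medskip
\noindent\textbf{The wave equation.} A \emph{velocity} is a measurable function $c:\R_{\ge0}\to[1,3]$. For $\Omega=(0,L)$ and $\Omega_c,\Omega_o\subset\R_{\ge0}$ consider
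\begin{equation}\label{eq:wave}
\ddot w=c^2w''+\chi_cu_1,\qquad w=0\ \text{ at }\omega\in\{0,L\}.
\end{equation}
In the energy variables $x=(p,q)=(\dot w/c,w')$, the generator is
\[
A_c(p,q)=(cq',(cp)'),\qquad D(A_c)=\{(p,q):cp\in H_0^1(\Omega),\ q\in H^1(\Omega)\}.
\]
It is skew-adjoint with compact resolvent, because $A_c=\operatorname{diag}(c,1)A_1\operatorname{diag}(c,1)$. Displacements $w\in H_0^1(\Omega)$ correspond to states with $\int q=0$. For Lipschitz $c$ we have
\begin{equation}\label{eq:Ac}
A_c=c\Sigma\partial+\frac{c'}{2}(\Sigma-R),\qquad
\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad R=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\end{equation}
We always take $C=\chi_o$, and we consider two input operators. \emph{Full actuation} means $B=\chi_c$. \emph{Force actuation} means $B=\chi_c\operatorname{diag}(1/c,0)$, which is \eqref{eq:wave}. For every velocity, $A_c\psi-\psi A_c=c\psi'\Sigma$. Hence Assumption~\ref{ass} holds with $v=3$ under full actuation. Under force actuation it holds with the empty set in place of $\Omega_c$.

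\section{Spatial decay without stabilizability and detectability}\label{sec:upper}

Define the functions
\[
a:=\max\{\chi_o,1/T\},\qquad b:=\max\{\chi_c,1/T\}.
\]
In one dimension, $d_T(I)=\int_Iab$. The next proof combines a weight of Agmon type \cite{Agmon} with the duality identity for \eqref{eq:os} used in \cite{GSS,GOSW}.

\begin{thm}[Upper bound]\label{thm:upper}
Let Assumption~\ref{ass} hold, and let $\phi:\Omega\to\R$ be Lipschitz with $|\nabla\phi|\le ab/(16v)$. Then every solution of \eqref{eq:os} satisfies
\[
\n{e^\phi x}_\infty+\n{e^\phi\lambda}_\infty\le16T\big(\n{e^\phi\varepsilon_1}_1+\n{e^\phi\varepsilon_2}+\n{e^\phi\varepsilon_3}_1+\n{e^\phi\varepsilon_4}\big).
\]
\end{thm}

\begin{proof}
Apply Assumption~\ref{ass}(ii) to $e^{\pm\phi}$. This gives
\[
e^\phi Ae^{-\phi}=A+S_1,\qquad e^\phi A^*e^{-\phi}=(e^{-\phi}Ae^{\phi})^*=A^*+S_2,
\]
where $S_1,S_2$ are matrix functions with $|S_i|\le ab/16$. Multiply $x$, $\lambda$ and the data by $e^\phi$ and keep their names. They solve \eqref{eq:os} with the additional terms $S_2\lambda$ and $S_1x$ on the right. Let $\mathcal E$ be the sum of the four norms of the data, and set
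\[
M=\n{x}_\infty+\n{\lambda}_\infty,\qquad Y=\n{Cx}_2+\n{B^*\lambda}_2,\qquad Q=\n{ax}_2+\n{b\lambda}_2.
\]
Duhamel's formula and $a,b\le1$ give the first of the following inequalities. Assumption~\ref{ass}(iii) gives the second:
\begin{equation}\label{eq:MQ}
M\le\mathcal E+\sqrt T\,(Y+Q/16),\qquad Q\le Y+M/\sqrt T.
\end{equation}
Pairing the two equations yields
\[
\n{Cx}_2^2+\n{B^*\lambda}_2^2=\scp{x(T)}{\varepsilon_2}-\scp{\varepsilon_4}{\lambda(0)}+\int_0^T\scp{x}{S_2\lambda+\varepsilon_1}-\scp{S_1x+\varepsilon_3}{\lambda}\,\mathrm{d}t.
\]
The right-hand side is at most $\mathcal EM+\frac18\n{ax}_2\n{b\lambda}_2\le\mathcal EM+Q^2/32$. Hence $Y\le\sqrt{2\mathcal EM}+Q/4$. By \eqref{eq:MQ} we have $Q\le2Y+Q/16+\mathcal E$, and so $Q\le\frac{16}{7}(2\sqrt{2\mathcal EM}+\mathcal E)$. Inserting both bounds into \eqref{eq:MQ}, we obtain
\[
M\le2T\mathcal E+\tfrac{17}{7}\sqrt{2T\mathcal EM}\le8T\mathcal E+M/2.\qedhere
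\]
\end{proof}

For the wave equation, let $F,E\subset[0,L]$ be disjoint intervals and let $\Gamma$ be the interval between them. Take $\phi=0$ on $F$, and let $\phi$ increase across $\Gamma$ at the largest admissible rate. For every velocity this gives
\begin{align}
\G_T(F,E)&\le16T\exp\big(-d_T(\Gamma)/48\big)&&\text{under full actuation},\label{eq:up1}\\
\G_T(F,E)&\le16T\exp\big(-|\Omega_o\cap\Gamma|/(48T)\big)&&\text{under either actuation}.\label{eq:up2}
\end{align}
Since $ab\ge T^{-2}$, Theorem~\ref{thm:upper} also gives decay on the length scale $16vT^2$ for any system satisfying Assumption~\ref{ass}.

\section{A lower bound for the wave equation with space-dependent velocity}\label{sec:lower}

\subsection{Two positive results}
We first record two situations in which the horizon plays no role. The arguments are standard.

\begin{proposition}\label{prop:positive}
Consider the wave equation with full actuation.
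\begin{itemize}
\item[(i)] Let $c$ be any velocity, let $F,E,\Gamma$ be as above, and let $x^0$ vanish outside $F$. Then the feedback $u=-x$ gives $\n{\chi_Ex(t)}\le e^{-|\Omega_c\cap\Gamma|/3}\n{x^0}$ for all $t\ge0$.
\item[(ii)] Let $c$ be Lipschitz and let $\Omega_c,\Omega_o$ be thick. Then there is $h>0$ such that $A_c-\chi_c$ and $A_c^*-\chi_o$ generate exponentially stable semigroups, with constants independent of $L\ge h$.
\end{itemize}
\end{proposition}

Part (ii) is the domain-uniform stabilizability and detectability required in \cite{GOSW}. Thus \eqref{eq:GOSW} holds in that case.

\begin{proof}
(i) If $|\phi'|\le\chi_c/3$, then $e^\phi(A_c-\chi_c)e^{-\phi}=A_c-c\phi'\Sigma-\chi_c$ is dissipative. Hence $\n{e^\phi x(t)}\le\n{e^\phi x^0}$.

(ii) Choose $h$ such that each interval $I$ of length $h$ meets both sets in measure at least one. Let $\nu\in\R$, $z\in D(A_c)$ and $f=(A_c-i\nu)z$. Solve \eqref{eq:Ac} for $z'$. Since $i\nu\Sigma$ is skew-Hermitian, we get $\big||z|'\big|\le|f|+\ell|z|$, where $\ell$ is the Lipschitz constant of $c$. Gronwall's inequality gives
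\[
\max_I|z|\le e^{\ell h}\Big(\min_I|z|+\int_I|f|\Big),\qquad\text{and}\qquad \min_I|z|^2\le\int_{I\cap\Omega_c}|z|^2.
\]
Cover $[0,L]$ by such intervals with multiplicity at most two. Then $\n z\le M(\n f+\n{\chi_cz})$ with $M=M(\ell,h)$. For $f_1=(A_c-\chi_c-i\nu)z$ we have $\n{\chi_cz}^2\le\n{f_1}\n z$, and therefore $\n z\le M'\n{f_1}$. As the resolvent is compact, it exists on $i\R$ and is bounded there uniformly in $L$. By the Gearhart--Pr\"uss theorem \cite{Pruss}, a contraction semigroup on a Hilbert space with bounded resolvent on $i\R$ is exponentially stable. We apply this to the orthogonal sum over all $L\ge h$. The operator $A_c^*-\chi_o$ is treated in the same way.
\end{proof}

\subsection{Main result and characterization of control and observation domains}
Fix a continuous nondecreasing function $\varpi$ on $\R_{\ge0}$ with $\varpi(0)=0$ and $\varpi(s)/s\to\infty$ as $s\to0$. An example is $\varpi(s)=s^\alpha$ with $0<\alpha<1$. The set
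\[
\V:=\{c:\R_{\ge0}\to[1,3]\ :\ |c(\omega)-c(\tilde\omega)|\le\varpi(|\omega-\tilde\omega|)\text{ for all }\omega,\tilde\omega\}
\]
is complete in the supremum metric.

\begin{definition}[Chains]
Let $h\ge1$, and call the intervals $[jh,(j+1)h]$, $j=0,1,\dots$, \emph{cells}. A \emph{chain} is a bounded interval $I$ made of at least six cells, each of which meets both $\Omega_c\setminus\Omega_o$ and $\Omega_o\setminus\Omega_c$ in positive measure. Its first three cells form $I^-$, and its last three cells form $I^+$.
\end{definition}

\begin{thm}[Lower bound]\label{thm:lower}
For every $h\ge1$ there are $\delta,\gamma\in(0,1)$, depending only on $h$, with the following property. Let $\Omega_c,\Omega_o\subset\R_{\ge0}$ be measurable. Then a generic velocity $c\in\V$ satisfies, under either actuation,
\[
\G_T(I^-,I^+)\ge\gamma T
\]
for all $T\ge\delta^{-2}$, all chains $I$ with $d_T(I)\le\delta$, and all $L$ with $I\subset[0,L]$. The bound is achieved by real initial data $(p,q)$ with $\int q=0$.
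\end{thm}

No lower bound on the measures of $\Omega_c$ and $\Omega_o$ in the cells is needed. The theorem shows that the factor $T$ and the length scale in \eqref{eq:up1} are optimal up to constants. It does not assert a matching exponentially small lower bound when $d_T(I)$ is large.

For the thick sets of \cite{GOSW} we obtain a dichotomy. Let $\G_T(r)$ be the supremum of $\G_T(F,E)$ over all $L$ and all intervals $F,E\subset[0,L]$ at distance at least $r>0$.

\begin{corollary}\label{cor:thick}
Let $\Omega_c$ and $\Omega_o$ be thick. There is $\kappa\ge1$, depending only on these sets, such that the following holds.
\begin{itemize}
\item[(i)] For every velocity and either actuation, $\G_T(r)\le\kappa Te^{-r/(\kappa T)}$.
\item[(ii)] If $\Omega_c\cap\Omega_o$ is thick, then $\G_T(r)\le\kappa Te^{-r/\kappa}$ for every velocity under full actuation.
\item[(iii)] If $\Omega_c\cap\Omega_o$ is not thick, then a generic $c\in\V$ satisfies $\G_T(T/\kappa)\ge T/\kappa$ for all $T\ge\kappa$, under either actuation.
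\end{itemize}
In particular, under full actuation, every $c\in\V$ admits a bound $\G_T(r)\le M(T)e^{-\mu r}$ with $\mu>0$ and $\log M(T)=o(T)$ if and only if $\Omega_c\cap\Omega_o$ is thick.
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from \eqref{eq:up2} and \eqref{eq:up1}. For (iii), choose $h$ such that each cell meets both sets in measure at least one. Given $T$, take an interval of length $\delta T/2$ that meets $\Omega_c\cap\Omega_o$ in measure less than $\delta/2$. For large $T$ the cells inside it form a chain $I$ with $d_T(I)\le\delta/2+|I|/T\le\delta$. The distance from $I^-$ to $I^+$ is at least $\delta T/2-8h$, and Theorem~\ref{thm:lower} applies. Finally, (iii) forces $M(T)\ge e^{\mu T/\kappa}$ for $T\ge\kappa$.
\end{proof}

\subsection{Proof of the lower bound}
Picture a string that is heavy and stiff on $\Omega_c\setminus\Omega_o$, and light and soft on $\Omega_o\setminus\Omega_c$. It behaves like a row of masses, which are driven but not observed, joined by springs, which are observed but not driven. Stretch the first spring. To relax it without straining the others, the controller must move all masses to its right together. Their kinetic energy does not enter the cost, and it becomes large. We then show that a small oscillation of the velocity imitates this string at one high frequency.

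The following definition reduces the mechanism to finitely many strict inequalities. In the picture, $x^0$ is the stretched spring, $y$ is the rigid motion of the masses, and $\scp{x}{g}$ is the total elongation. The functions $y_1$ and $g_1$ are correctors, and $k$ is the profile of the force.

\begin{definition}[Relay]
Let $I$ be a chain and let $A$ be a linear operator on $L^2(\Omega;\C^2)$. Consider vectors $x^0,y,y_1,g,g_1\in D(A)$ and a scalar function $k\in L^2(\Omega)$, all vanishing outside $I$. Assume that $x^0$ vanishes outside $I^-$ and $k$ vanishes outside $\Omega_c$. They form a \emph{$(K,\delta,T)$-relay} for $A$ on $I$ if
\begin{gather}
\n{x^0}<2,\qquad|\scp{x^0}{g}|>\tfrac12,\tag{R1}\label{R1}\\
T\n{Ax^0}+\n{Ay-x^0}+\frac{\n{\chi_oy}+\n{y-Ay_1-(k,0)}}{T}+\frac{\n k+\n{y_1}}{T^2}<K\delta,\tag{R2}\label{R2}\\
\n{a^{-1}(g-Ag_1)}+\n{g_1}+T\n{\chi_cg}+T^2\n{(1-\chi_{I^+})Ag}+\delta T^2\n{\chi_{I^+}Ag}<K.\tag{R3}\label{R3}
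\end{gather}
\end{definition}

\begin{lemma}[A relay forces a distant response]\label{lem:relay}
For every $K\ge1$ there is $\delta\in(0,1)$ with the following property. Let $T\ge\delta^{-2}$ and $\nu\in\R$, and let $A_c-i\nu$ have a $(K,\delta,T)$-relay on $I$. Then, under either actuation, the optimal state starting from $x^0$ satisfies $\n{\chi_{I^+}x}_\infty\ge\delta T/(4K)$.
\end{lemma}

\begin{proof}
Multiplying state and control by $e^{-i\nu t}$ changes no norms. We may therefore work with the skew-adjoint generator $A=A_c-i\nu$. Let $\eta=1/(24K)$. Fix a smooth function $\Theta$ on $[0,1]$ that equals one near $0$ and has $L^2$-norm at most $\eta/4$. Let $D\ge1$ bound its first three derivatives, and put $\delta=\eta/(10DK)$. Then $T\ge2/\eta$.

\emph{Step 1: the optimal cost is at most $\eta^2T$.} Set $\theta(t)=\Theta(t/T)$ and $\bar x=\theta x^0+\dot\theta y+\ddot\theta y_1$, so that $\bar x(0)=x^0$. Take $\bar u=\ddot\theta\,(k,0)$ under full actuation and $\bar u=\ddot\theta\,(ck,0)$ under force actuation. Then
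\[
\dot{\bar x}-A\bar x-B\bar u=-\theta Ax^0+\dot\theta\,(x^0-Ay)+\ddot\theta\,\big(y-Ay_1-(k,0)\big)+\theta^{(3)}y_1.
\]
By \eqref{R2}, this has norm at most $DK\delta/T$. The state $\xi$ generated by $x^0$ and $\bar u$ therefore satisfies $\n{\xi-\bar x}_\infty\le DK\delta$. Moreover, \eqref{R2} gives $\n{\chi_o\bar x(t)}\le2|\theta(t)|+DK\delta$ and $\n{\bar u(t)}\le3DK\delta$. The cost of this pair thus obeys $\sqrt{\J/T}\le\eta/2+5DK\delta=\eta$.

\emph{Step 2: every trajectory from $x^0$ with $\J\le4\eta^2T$ is large on $I^+$.} Such a trajectory has $\n{u}_1\le2\eta T$ and $\n{\chi_ox}_1\le2\eta T$. Hence $\n x_\infty\le2+2\eta T\le3\eta T$. The mean $x_{\mathrm{av}}=T^{-1}\int_0^Tx\,\mathrm{d}t$ lies in $D(A)$, and $TAx_{\mathrm{av}}=x(T)-x^0-\int_0^TBu\,\mathrm{d}t$. It follows that $\n{Ax_{\mathrm{av}}}\le6\eta$ and $\n{ax_{\mathrm{av}}}\le5\eta$. By skew-adjointness,
\[
|\scp{x_{\mathrm{av}}}{g}|\le5\eta\n{a^{-1}(g-Ag_1)}+6\eta\n{g_1}.
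\]
On the other hand, $\frac{\mathrm d}{\mathrm dt}\scp xg=-\scp{x}{Ag}+\scp{Bu}{g}$. For all $t\in[0,T]$ this gives
\[
|\scp{x(t)-x^0}{g}|\le2\eta T\n{\chi_cg}+3\eta T^2\n{(1-\chi_{I^+})Ag}+T\n{\chi_{I^+}x}_\infty\n{\chi_{I^+}Ag}.
\]
We average over $t$ and use \eqref{R1} and \eqref{R3} to obtain
\[
\frac12<6\eta K+\frac{K}{\delta T}\n{\chi_{I^+}x}_\infty.
\]
Since $6\eta K=1/4$, the claim follows.
\end{proof}

We now define the auxiliary string. Let $\bar c$ be a velocity, and let the \emph{impedance} $Z$ be a measurable function on $I$ that lies between two positive constants. Put $\rho=Z/\bar c$ and $\sigma=1/(\bar cZ)$. For functions $V,N$ on $I$, write $[V,N]:=(\sqrt\rho\,V,\sqrt\sigma\,N)$, extended by zero. Define
\begin{equation}\label{eq:Ahat}
\hat A[V,N]:=[N'/\rho,\,V'/\sigma],\qquad V,N\in H_0^1(I).
\end{equation}
Here $\rho$ is the mass density, $\sigma$ the compliance, $V$ the material velocity and $N$ the tension.

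\begin{lemma}[A relay for the auxiliary string]\label{lem:string}
There is $K_0=K_0(h)\ge1$ with the following property. Let $0<\delta\le1$ and $T\ge\delta^{-2}$, and let $I$ be a chain with $d_T(I)\le\delta$. Then for every velocity $\bar c$ there is an impedance $Z$ such that $\hat A$ has a $(K_0,\delta,T)$-relay on $I$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:string}.
\end{proof}

\begin{lemma}[Transfer to the wave equation]\label{lem:transfer}
Let $\delta,T,I$ be as in Lemma~\ref{lem:string}. Let $\mathcal U_{T,I}$ be the set of all $c\in\V$ such that, for some $\nu\ge T^2$, the operator $A_c-i\nu$ has a $(2K_0,\delta,T)$-relay on $I$ with two further properties: each of its five vectors $(p,q)$ satisfies $cp,q\in H_0^1(I)$, and the second component of $x^0$ has integral zero. Then $\mathcal U_{T,I}$ is open and dense in $\V$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:transfer}.
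\end{proof}

Because $cp,q\in H_0^1(I)$, such a relay works for every $L$ with $I\subset[0,L]$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K=8K_0$ and take $\delta$ from Lemma~\ref{lem:relay}. There are countably many pairs of an integer $T'\ge\delta^{-2}$ and a chain $I$ with $d_{T'}(I)\le\delta$. By Lemma~\ref{lem:transfer}, a generic $c$ belongs to $\mathcal U_{T',I}$ for all these pairs.

Fix such a $c$. Let $T$ and $I$ be as in the theorem, and put $T'=\lceil T\rceil\le2T$. Then $d_{T'}(I)\le d_T(I)\le\delta$, so some $A_c-i\nu$ has a $(2K_0,\delta,T')$-relay on $I$. Replacing $T'$ by $T$ increases the left side of \eqref{R2} by a factor of at most four. It does not increase the left side of \eqref{R3}. We thus have a $(K,\delta,T)$-relay, and Lemma~\ref{lem:relay} gives $\n{\chi_{I^+}x}_\infty\ge\delta T/(4K)$.

The operators $A_c,B,C$ are real. Hence $\operatorname{Re}x$ and $\operatorname{Im}x$ are the optimal states for $\operatorname{Re}x^0$ and $\operatorname{Im}x^0$, and one of them has at least half this response. Since $\n{x^0}<2$, the theorem holds with $\gamma=\delta/(16K)$.
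\end{proof}

\begin{remark}[Suboptimal controls and displacement costs]
For the datum $x^0$ of the relay, Step~2 applies to every control whose cost is within a factor of four of the optimum.

Under force actuation and for large $T$, the theorem also remains true if $\int_0^T\n w^2\,\mathrm{d}t$ is added to the cost. Indeed, the state $\xi$ of Step~1 has $\n\xi_\infty\le T$. Its derivative is the mild solution with datum $Ax^0$ and input $\dot{\bar u}$, so $\n{\dot\xi}_\infty\le4DK\delta\le1$. The physical state is $(p,q)=e^{i\nu t}\xi$, and $\dot w=cp$. Integration by parts gives $\n{w(t)-w(0)}\le9T/\nu$. Also, $i\nu w(0)=cp(0)-\int_0^\omega(Ax^0)_2$ vanishes outside $I^-$ and has norm at most $6+3h$. As $\nu\ge T^2$, we get $\n w_\infty\le(15+3h)/T\le\eta$ for large $T$. The new minimizer thus has $\J\le2\eta^2T$, and Step~2 applies.
\end{remark}

\section{Examples}\label{sec:examples}

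Let $h=1$, let $c\in\V$ be generic, and allow either actuation. For $0\le\beta\le\frac12$ take
\[
\Omega_c=\bigcup_{j\ge0}\big[j,\ j+\tfrac14(j+1)^{-\beta}\big],\qquad\Omega_o=\Omega_c+\tfrac12.
\]
Every interval $[0,r]$ with integer $r\ge6$ is a chain, and $d_T([0,r])\le r^{1-\beta}/T+r/T^2$. For large $T$ and $L\ge r_T:=\lfloor(\delta T/2)^{1/(1-\beta)}\rfloor$, Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:exlow}
\G_T([0,3],[r_T-3,r_T])\ge\gamma T.
\end{equation}
By \eqref{eq:up2} there is an absolute constant $\mu_0>0$ such that
\begin{equation}\label{eq:exup}
\G_T([0,3],[r,L])\le16T\exp(-\mu_0r^{1-\beta}/T)\qquad\text{for }4\le r<L.
\end{equation}

\begin{example}[Equidistant intervals]
For $\beta=0$ both sets are periodic, like the control domains in \cite[Sections~4.1 and~7]{GOSW}. With full actuation and a Lipschitz velocity, \eqref{eq:GOSW} holds on all long domains. For a generic $c\in\V$, \eqref{eq:exlow} forces $M\ge\gamma Te^{\mu(r_T-6)}$ in \eqref{eq:GOSW} with $P=0$. For every fixed rate $\mu>0$, the constant must therefore grow exponentially with the horizon.
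\end{example}

\begin{example}[Beyond the reach of the waves]\label{ex:sparse}
By \eqref{eq:exlow} and \eqref{eq:exup}, the gain keeps its maximal order $T$ at a distance of order $T^{1/(1-\beta)}$ and decays beyond that scale. Every exponent in $[1,2]$ occurs. For $\beta=\frac12$ the distance is of order $T^2$, the largest order that Theorem~\ref{thm:upper} permits. This is compatible with finite propagation speed, because the distant response is created by distant actuators.
\end{example}

\section{Conclusion and outlook}

Under full actuation, the horizon-uniform decay of \cite{GOSW} extends to the wave equation with Lipschitz velocity and thick sets. For disjoint thick sets it fails generically under every weaker modulus of continuity. What remains for all velocities is decay in the metric $d_T$ with a prefactor $T$. Both the prefactor and the length scale are optimal.

Our lower bound is one-dimensional and uses highly oscillatory data. We have not determined the worst-case gain for smooth data, or at distances where $d_T$ is large. We also leave open whether an analogue of Corollary~\ref{cor:thick}(ii) holds for force actuation when the displacement is observed as well.

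\appendix

\section{Proof of Lemma~\ref{lem:string}}\label{app:string}

In this appendix, the constants in $\lesssim$ depend only on $h$. Let $I_0,\dots,I_{n+1}$ be the cells of $I$ from left to right, where now $n\ge4$ counts the inner cells. Put
\[
I'=I_1\cup\dots\cup I_n,\qquad\sH=\Omega_c\setminus\Omega_o,\qquad\sS=\Omega_o\setminus\Omega_c,\qquad\Lambda=\delta T^2.
\]
The hypotheses give $h\le\Lambda\le T^2$ and $1/T\le T/\Lambda\le\delta$.

\medskip
\noindent\emph{Step 1: the impedance.} Let $\Lambda_j=\Lambda$ for $j\in\{1,2,n\}$, and $\Lambda_j=T^2d_T(I_j)$ for $3\le j<n$. By \eqref{eq:dT},
\[
\Lambda_j\ge T^2d_T(I_j)\ge\max\{h,\ T|\sH\cap I_j|,\ T|\sS\cap I_j|\},\qquad\sum_{j=1}^n\Lambda_j\le4\Lambda.
\]
Set $Z=T^4$ on $I_0$ and $Z=T^{-4}$ on $I_{n+1}$. These two cells act as a fixed end and a free end. On $I_j$ with $1\le j\le n$, set
\[
Z=\frac{\Lambda_j}{|\sH\cap I_j|}\ \text{ on }\sH,\qquad Z=\frac{|\sS\cap I_j|}{\Lambda_j}\ \text{ on }\sS,\qquad Z=1\ \text{ elsewhere}.
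\]
Thus $Z\ge T$ on $\sH\cap I'$ and $Z\le1/T$ on $\sS\cap I'$. Since $Z/3\le\rho\le Z$, we have for $1\le j\le n$
\begin{equation}\label{eq:mass}
\frac{\Lambda_j}{3}\le\int_{\sH\cap I_j}\rho\le\Lambda_j,\qquad\int_{I_j\setminus\sH}\rho\le h\le\Lambda_j,\qquad\int_{I'}\rho\le8\Lambda,\qquad\int_{I'\cap\Omega_o}\rho\le\delta.
\end{equation}
The last bound holds because $\rho\le ab$ on $I'\cap\Omega_o$. The same four bounds hold with $(\sigma,\sS,\Omega_c)$ in place of $(\rho,\sH,\Omega_o)$.

\medskip
\noindent\emph{Step 2: correctors.} Let $f$ be bounded and vanish outside $I'$. We claim that there are $G\in H_0^1(I')$ and a function $k$ vanishing outside $\sH\cap I'$ such that
\begin{equation}\label{eq:corr}
[f,0]-\hat A[0,G]=(k,0),\qquad\n k+\n{[0,G]}\lesssim\sqrt\Lambda\,\sup|f|.
\end{equation}
On $I_j$, let $G'=\rho f$ outside $\sH$ and $G'=-\tau_j\rho$ on $\sH$. Choose the constant $\tau_j$ so that $G$ can be taken to vanish at both ends of $I_j$. By \eqref{eq:mass}, $|\tau_j|\le3\sup|f|$ and $|G|\le2h\sup|f|$. On $I_j$ we have $k=\sqrt\rho\,(f+\tau_j)\chi_{\sH}$. The bounds on $\int_{I'}\rho$ and $\int_{I'}\sigma$ now give \eqref{eq:corr}.

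By symmetry, there is $\tilde G\in H_0^1(I')$ such that $[0,f]-\hat A[\tilde G,0]$ vanishes outside $\sS$ and
\begin{equation}\label{eq:corr2}
\n{[0,f]-\hat A[\tilde G,0]}+\n{[\tilde G,0]}\lesssim\sqrt\Lambda\,\sup|f|.
\end{equation}

\medskip
\noindent\emph{Step 3: the vectors $x^0$ and $g$.} For $j\in\{2,n\}$ define $N_j\in H_0^1(I)$ as follows. It rises linearly from $0$ to $1$ on $I_0$ and equals $1$ on $I_1\cup\dots\cup I_{j-1}$. It has derivative $-\rho/\int_{I_j}\rho$ on $I_j$ and vanishes to the right of $I_j$. Then $\hat A[0,N_j]$ vanishes outside $I_0\cup I_j$, and
\begin{equation}\label{eq:AN}
\n{\chi_{I_0}\hat A[0,N_j]}\lesssim T^{-2},\qquad\n{\chi_{I_j}\hat A[0,N_j]}=\Big(\int_{I_j}\rho\Big)^{-1/2}\lesssim\Lambda^{-1/2}.
\end{equation}
Let $s=\n{[0,N_2]}$. The bounds on $\sigma$ give $\Lambda/3\le s^2\le\int\sigma N_2\le5\Lambda$. Set
\[
x^0=[0,N_2/s],\qquad g=[0,N_n/s].
\]
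Then $x^0$ vanishes outside $I^-$ and $\n{x^0}=1$. Since $N_n\ge N_2\ge0$, we have $\scp{x^0}{g}\ge1$. This proves \eqref{R1}.

\medskip
\noindent\emph{Step 4: condition \eqref{R3}.} As $I_n\subset I^+$, \eqref{eq:AN} gives
\[
T^2\n{(1-\chi_{I^+})\hat Ag}\lesssim1,\qquad\Lambda\n{\chi_{I^+}\hat Ag}\lesssim1.
\]
Next, $\n{\chi_cg}^2\le s^{-2}(\delta+hT^{-4})\lesssim T^{-2}$. Let $g_1=[\tilde G,0]$ be given by \eqref{eq:corr2} for $f=\chi_{I'}N_n/s$. Then $\n{g_1}\lesssim1$. On $I'$, the vector $g-\hat Ag_1$ has norm $\lesssim1$ and is supported in $\sS$, where $a=1$. Outside $I'$ it equals $\chi_{I_0}g$, which has norm $\lesssim T^{-2}$, while $a^{-1}\le T$. The left side of \eqref{R3} is therefore $\lesssim1$.

\medskip
\noindent\emph{Step 5: condition \eqref{R2}.} By \eqref{eq:AN}, $T\n{\hat Ax^0}\lesssim T/\Lambda\le\delta$. Define $V\in H_0^1(I)$ by $V'=\sigma N_2/s$ on $I_0\cup I'$, and let it decrease linearly to zero on $I_{n+1}$. Then $0\le V\le5\Lambda/s\lesssim\sqrt\Lambda$, and $V\lesssim T^{-4}$ on $I_0$. Put $y=[V,0]$. Outside $I_{n+1}$ we have $\hat Ay=x^0$, so
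\[
\n{\hat Ay-x^0}^2=\int_{I_{n+1}}\frac{|V'|^2}{\sigma}\lesssim\Lambda T^{-4}\le T^{-2}\le\delta^2.
\]
The values of $Z$ on the two end cells give $\n{(1-\chi_{I'})y}^2\lesssim T^{-4}+\Lambda T^{-4}\lesssim T^{-2}$. Together with the last bound in \eqref{eq:mass}, this yields
\[
\n{\chi_oy}\lesssim\sqrt{\delta\Lambda}+1/T\lesssim\delta T.
\]
Finally, let $y_1=[0,G]$ and $k$ be given by \eqref{eq:corr} for $f=\chi_{I'}V$. Then
\[
\n k+\n{y_1}\lesssim\Lambda=\delta T^2,\qquad y-\hat Ay_1-(k,0)=(1-\chi_{I'})y.
\]
The left side of \eqref{R2} is therefore $\lesssim\delta$. We choose $K_0$ larger than the implied constants in Steps~4 and~5.\qed

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

Conditions \eqref{R1}--\eqref{R3} are strict. They persist when the five vectors and their images under the operator change slightly in $L^2$. Throughout the proof, $T$ and $I$ are fixed.

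\medskip
\noindent\emph{Step 1: openness.} Let $c\in\mathcal U_{T,I}$ and $\tilde c\in\V$. Keep $\nu$ and $k$, and replace each vector $(p,q)$ of the relay by $(cp/\tilde c,q)$. Its image under $A_{\tilde c}$ is $(\tilde cq',(cp)')$. As $\tilde c\to c$ uniformly, the new vectors and their images converge to the old ones. Supports and second components are unchanged. Hence $\tilde c\in\mathcal U_{T,I}$ for $\tilde c$ near $c$.

\medskip
\noindent\emph{Step 2: smoothing.} To prove density, let $c\in\V$. Extend it constantly to the left, mollify it, and multiply its deviation from $2$ by $1-\epsilon$. This gives a smooth $\bar c$, arbitrarily close to $c$, with values in $[1+\epsilon,3-\epsilon]$ and modulus of continuity $(1-\epsilon)\varpi$.

Take $Z$ and a relay from Lemma~\ref{lem:string} for this $\bar c$. Approximate $Z$ almost everywhere by smooth functions that have common positive upper and lower bounds and are constant near the ends of $I$. Keep $k$, and keep the functions $V,N$ of each vector $[V,N]$. By \eqref{eq:Ahat} and dominated convergence, the vectors and their images converge. We may thus assume that $Z$ is smooth and that $m:=\bar cZ'/(2Z)$ has compact support in the interior of $I$. The five vectors now lie in $H_0^1(I;\C^2)$, and \eqref{eq:Ahat} becomes
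\begin{equation}\label{eq:dirac}
\hat A=\bar c\,\Sigma\partial+\frac{\bar c'}{2}\Sigma+mR.
\end{equation}

\medskip
\noindent\emph{Step 3: a resonant oscillation.} Let $\psi$ be a primitive of $1/\bar c$. For large $\nu$ define
\[
c_\nu=\bar c\,\Big(1-\frac{2m}{\nu}\sin2\nu\psi\Big),\qquad W=e^{i\nu\psi\Sigma}=\cos\nu\psi+i\Sigma\sin\nu\psi.
\]
The increments of $c_\nu-\bar c$ over a distance $r$ are at most $M\min\{r,1/\nu\}$, with $M$ independent of $\nu$. Choose $r_0>0$ with $Mr\le\epsilon\varpi(r)$ for $r\le r_0$. Once $M/\nu\le\epsilon\varpi(r_0)$, all these increments are at most $\epsilon\varpi(r)$. Since also $c_\nu\to\bar c$ uniformly, we have $c_\nu\in\V$ for large $\nu$.

The matrix $W$ is unitary and commutes with $\Sigma$. From $R\Sigma=-\Sigma R$ we get $W^*RW=RW^2$. By \eqref{eq:Ac}, the operator $\tilde A_\nu:=W^*(A_{c_\nu}-i\nu)W$ therefore equals
\[
c_\nu\Sigma\partial-2im\sin2\nu\psi+\frac{c_\nu'}{2}\Sigma-\frac{c_\nu'}{2}R\,(\cos2\nu\psi+i\Sigma\sin2\nu\psi).
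\]
Insert $c_\nu'=\bar c'-4m\cos2\nu\psi+O(1/\nu)$. The non-oscillating part of the last term is $mR$. Comparison with \eqref{eq:dirac} gives
\begin{equation}\label{eq:avg}
\tilde A_\nu=\hat A+(c_\nu-\bar c)\Sigma\partial+\sum_{0<|l|\le2}e^{2il\nu\psi}E_l+O(1/\nu).
\end{equation}
Here the $E_l$ are smooth matrix functions independent of $\nu$, and the remainder is a multiplication operator.

\medskip
\noindent\emph{Step 4: removing the oscillating terms.} Let $l\ne0$, and let $f\in L^2$ vanish outside an open interval $U\subset I$. We claim that there are $r_\nu\in C_c^\infty(U;\C^2)$ with
\begin{equation}\label{eq:absorb}
\n{r_\nu}\to0,\qquad\n{\tilde A_\nu r_\nu-e^{2il\nu\psi}f}\to0\qquad(\nu\to\infty).
\end{equation}
For $f\in C_c^\infty(U;\C^2)$ take $r_\nu=(2il\nu)^{-1}e^{2il\nu\psi}\Sigma f$. Both norms are then $O(1/\nu)$, because $c_\nu\psi'=1+O(1/\nu)$ and the terms of order zero in $\tilde A_\nu$ are bounded. The general case follows by density and a diagonal argument.

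Let $z$ be one of $x^0,y,g,g_1$. Subtract from $z$ the correctors \eqref{eq:absorb} for the functions $f=E_lz$. By \eqref{eq:avg}, we obtain $z_\nu\in H_0^1(I;\C^2)$ with
\[
z_\nu\to z,\qquad\tilde A_\nu z_\nu\to\hat Az\qquad\text{in }L^2.
\]
For $z=x^0$ we take $U$ to be the interior of $I^-$, which preserves the support.

For the force, take $k_\nu=2k\cos\nu\psi$. Then $\n{k_\nu}\le2\n k$ and
\[
W^*(k_\nu,0)=(k,0)+(k\cos2\nu\psi,\,-ik\sin2\nu\psi).
\]
When correcting $y_1$, we remove this last oscillating term as well. This gives $y_{1,\nu}\to y_1$ with
\[
\tilde A_\nu y_{1,\nu}+W^*(k_\nu,0)\to\hat Ay_1+(k,0).
\]
Multiplication by $W$ preserves pointwise norms. For large $\nu$, the five vectors $Wz_\nu$ and the function $k_\nu$ therefore form a $(2K_0,\delta,T)$-relay for $A_{c_\nu}-i\nu$. The inequalities hold with a margin independent of $\nu$.

\medskip
\noindent\emph{Step 5: mean zero.} Write $Wx^0_\nu=(p_\nu,q_\nu)$. The vector
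\[
(A_{c_\nu}-i\nu)Wx^0_\nu=W\hat Ax^0+o(1)
\]
tends weakly to zero by the Riemann--Lebesgue lemma. Its second component has integral $-i\nu\int q_\nu$. Hence $\nu\int q_\nu\to0$. Fix a smooth function $\zeta$ with integral one and compact support in the interior of $I^-$. Subtracting $(0,\zeta)\int q_\nu$ from $Wx^0_\nu$ makes the integral of the second component zero. It changes the vector and its image under $A_{c_\nu}-i\nu$ only by $o(1)$. Thus $c_\nu\in\mathcal U_{T,I}$ for all large $\nu$, which proves density.\qed

\end{document}
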